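# ONE POFORMER FOR ALL LENGTHS: EXACT POINTER ADDRESSING AT FIXED TEMPERATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unbounded length generalization is possible only if a single setting of the weights is correct at every length. PoFormer is a looped Transformer with recurrent pointers, designed to execute programs in the pointer language P-RASP. Its existing simulation theorem chooses the network after the address range and the execution horizon have been fixed. We remove both restrictions. For every P-RASP program with relative shifts and uniquely resolved content jumps, one PoFormer reproduces the pointers and outputs exactly, on memories of every length and for all time, using one pass per iteration. It uses standard RoPE frequencies, pre-normalization, ReLU layers, a fixed temperature, and the architecture's argmax pointer update. It tolerates rounding to $O(\log L)$ bits at length $L$. Moreover, one pointer head and one slave head can simulate any number of pointers, so two-head PoFormers decide every logspace language. Two lower bounds show that the output margin has the optimal order, and that replacing the argmax by the expected position requires polynomial inverse temperature.

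## 1 INTRODUCTION

Length generalization asks one model to run one algorithm on inputs of any size. Wang, Chang and Hahn (2026) introduced PoFormer for this purpose, together with the language P-RASP. Their main result, Theorem 4.4, states that a sufficiently large PoFormer approximates a given program over a finite address range and a finite horizon. They note that this does not establish unbounded generalization by a fixed model, and they attribute the restriction to rotary position embeddings (RoPE).

Three obstacles prevent their construction from extending. Its jumps need RoPE to be nearly the identity over the address range, but every nonzero frequency eventually completes a turn. Its reads need concentrated attention, but normalized inputs and a fixed temperature give each of $L$ cells weight $\Theta(1/L)$. The argmax used at inference does not repair this, since it moves the pointer and leaves the readout soft. Finally, controller errors must stay forever below the gap between nearly aliased addresses, and this gap tends to zero with $L$.

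We use a different mechanism, in which every input token has value vector zero. To read a bit, the controller issues a query that moves the pointer exactly when the bit has a specified value. It detects the motion through the attention that it pays to *itself*. This signal has size $\Theta(1/L)$, so the controller stores its whole state at that scale and rebuilds it after every move.

This gives the following results:

- One PoFormer simulates a program at all lengths and horizons, with exact pointers and outputs, no slowdown, and logarithmic precision (Theorem 4.4).
- Two attention heads suffice, however many pointers the program has (Theorem 4.5).
- The order of the output margin cannot be improved. Without an argmax pointer, no fixed network can even reverse strings under the same precision requirement (Theorems 5.1 and 5.2).

## 2 BACKGROUND

**RoPE at Long Range** RoPE (Su et al., 2024) makes attention scores trigonometric functions of displacement. Barbero et al. (2025) construct fixed-offset heads and show that content matching in a rotating plane is unstable over long distances. Du et al. (2026) establish further failures in distinguishing positions and tokens. Jerad et al. (2026) simulate fixed offsets with conventional RoPE up to a length set by the precision. They also use an anchor token to expose rotary phase, a role played here by the controller.

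**Soft Attention** Hahn (2020) shows that one symbol has influence $O(1/L)$ on a soft-attention Transformer with Lipschitz components. Known remedies include normalization without a stabilizer (Chiang & Cholak, 2022) and length-dependent temperature (Chiang & Cholak, 2022; Yang et al., 2024). Our exact simulation needs neither. We use the first only to obtain a constant output margin, and the second only for soft pointers.

**Simulation by Fixed Transformers** Pérez et al. (2021) and Merrill and Sabharwal (2024) simulate Turing machines using hard-attention readouts and a growing context. The closest result with fixed softmax readouts is that of Yin and Gao (2026). They use continuous feedback and polynomially many bits to load the input into a numerical stack. They obtain a larger complexity class in a different architecture, and do not simulate pointer trajectories. Computing with homogeneous ReLU circuits at a common small scale appears in their work. Obtaining $1/L$ by uniform attention appears in Kazemnejad et al. (2023). We use both devices.

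## 3 METHODOLOGY

### 3.1 Overview

We use the architecture of Wang et al. (2026). The input is a memory $M_1,\dots,M_L$, followed by a controller token `<bot>` at position $L+1$. The memory is processed once under a causal mask. The controller passes repeatedly through the same layers, keeping its vector and its pointers between passes.

Each layer has a residual attention sublayer and a residual feed-forward sublayer with one hidden ReLU layer and biases. Both act on

$$\operatorname{Norm}(x)=x\sqrt{\frac{1+\varepsilon}{\varepsilon+\|x\|^2}},\qquad \operatorname{Norm}(0)=0. \tag{1}$$

Here $\varepsilon\ge0$ is an arbitrary fixed stabilizer. This is RMSNorm with the gain chosen to fix unit vectors.

### 3.2 Pointer Attention

Identify each RoPE plane with $\mathbb C$, and write $\omega_m=e^{i\theta_m}$, where $\theta_m$ is its frequency. A head with pointer $p$, query $q$ and keys $k_j$ computes

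$$S_j=\sum_m\operatorname{Re}\big(\bar q_m k_{j,m}\,\omega_m^{\,j-p}\big),\qquad \alpha_j=\frac{e^{S_j/\tau}}{\sum_{j'}e^{S_{j'}/\tau}}. \tag{2}$$

The temperature $\tau>0$ is fixed. The readout is always the soft average $\sum_j\alpha_jv_j$ of the values. As in the original model, the controller sees all positions up to and including its own, and its pointers start at $L+1$.

A *pointer head* replaces its pointer in every layer. The *hard update*, used at inference, is $p\leftarrow\arg\max_j\alpha_j$. The *soft update*, used in training, is $p\leftarrow\sum_j\alpha_jj$. A *slave head* uses the pointer of a designated pointer head, and a normal head uses the token's own position.

Our constructions need two planes for which there are constants $c,\kappa_0>0$ with

$$|\omega_m^n-1|\ge c\,n^{-\kappa_0}\qquad(n\ge1,\ m=1,2). \tag{3}$$

This holds for almost every frequency and for every standard RoPE schedule with an integer base (Lemma C.1).

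### 3.3 Output Decoding and Precision

Let $c_t$ be the controller vector after pass $t$. The output token is the index of the largest entry of $W_U\operatorname{Norm}(c_t)$. Its lead over the other entries is the *margin*. Omitting this last normalization does not change the token.

In a *$\xi$-run*, an adversary may change each of the controller's attention scores by at most $\xi$. After every sublayer, it may also change each non-integer controller coordinate and each non-integer pointer by at most $\xi$. Exact arithmetic is a $\xi$-run. So is rounding these quantities to $\lceil\log_2(1/\xi)\rceil$ fractional bits.

## 4 P-RASP AND THE ALL-LENGTH EXPRESSIVITY OF POFORMER

### 4.1 P-RASP

**Definition 4.1 (Program).** A program has a finite alphabet $\Sigma$, a finite state set $\mathcal S$ with an initial state, and pointers $p^1,\dots,p^H$. Its memory $M\in\Sigma^L$ ends with the only occurrence of `<sep>`, where the pointers start. One iteration executes a fixed list of operations of three kinds:

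- **Update:** $s\leftarrow U(s,M_{p^1},\dots,M_{p^H})$.
- **Shift:** $p^h\leftarrow p^h+\Delta(s)$, where $\Delta(s)\in\mathbb Z$.
- **Jump:** move $p^h$ to the cell whose symbol lies in $A(s)\subseteq\Sigma$.

The state may cause an operation to be skipped. Iteration $t$ ends in state $s_t$ with pointers $p_t^h$, and outputs $\operatorname{emit}(s_t)$. It is *valid* if its shifts stay in $[L]=\{1,\dots,L\}$ and each executed jump has exactly one target.

These are the primitives constructed in the proof of Wang et al. Values that are read, and old values needed for simultaneous updates, can be kept in the state. We take the memory as the input; Appendix A discusses preprocessing and address-dependent predicates.

### 4.2 Expressivity of PoFormer

We reduce all operations to *moves*. In a move, the controller issues one query to one pointer head and learns at most one bit: whether the pointer changed position. Appendix B gives the formal definition. In both propositions below, the controller initially knows the symbol under the pointer, and the sequence of moves does not depend on $L$.

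**Proposition 4.2 (Shift and read).** *For a fixed offset $\Delta$, a sequence of $O(\log|\Sigma|+1)$ moves takes the pointer from $p$ to $p+\Delta$ and determines $M_{p+\Delta}$, whenever $p+\Delta\in[L]$.*

**Proposition 4.3 (Jump and read).** *For a fixed $A\subseteq\Sigma$, a sequence of $O(\log|\Sigma|+1)$ moves takes the pointer to the unique cell with a symbol in $A$ and determines that symbol, however distant the cell is.*

**Theorem 4.4 (All-length, all-horizon simulation).** *Fix $\tau>0$, $\varepsilon\ge0$ and frequencies satisfying (3). For every program with $H$ pointers and every $\eta\in(0,1)$, there are a PoFormer with $H$ pointer heads and $H$ slave heads, a linear map $E$, and a constant $C$ with the following property.*

*Take any length $L$, any memory of that length, and any $(L+1)^{-C}$-run with the hard update. If the first $t\ge1$ iterations are valid, then after pass $t$:*

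1. *The pointers are exactly $p_t^1,\dots,p_t^H$.*
2. *The controller satisfies $\|E\operatorname{Norm}(c_t)-\rho_Le_{s_t}\|\le\eta\rho_L$, where $e_{s_t}$ is the one-hot encoding of $s_t$.*
3. *The output is exactly $\operatorname{emit}(s_t)$, with margin at least $\rho_L/\eta$.*

*Here $\rho_L=1$ if $\varepsilon=0$, and $\rho_L=\Theta(1/L)$ if $\varepsilon>0$. The width and depth do not depend on $\eta$.*

**Theorem 4.5 (One pointer head suffices).** *Conclusions 2 and 3 can be obtained with one pointer head and one slave head, for every $H$. For each $h$, there is a fixed layer after which the single pointer equals $p_t^h$ in pass $t$.*

**Corollary 4.6 (Soft pointers do not drift).** *Run the network of Theorem 4.4 with the soft update, and give its pointer heads temperature $\tau/\beta$. There is a constant $C'$ such that, if $\beta\ge(L+1)^{C'}$, every $(L+1)^{-C'}$-run satisfies conclusions 2 and 3, and satisfies conclusion 1 up to error $\eta$, at all horizons.*

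On a bounded range of lengths, $\beta$ can be absorbed into the query weights. This recovers the earlier theorem with an infinite horizon. For the programs of Definition 4.1, the width and depth are also independent of the range.

**Corollary 4.7 (Logarithmic space).** *Every language in deterministic logarithmic space is decided at all lengths by one two-head PoFormer, at fixed temperature and with activations rounded to $O(\log L)$ bits.*

In contrast, a one-pointer program on a delimited input is equivalent to a two-way finite automaton, so it decides only a regular language (Shepherdson, 1959). The proofs of these results are in Appendix C.

## 5 LOWER BOUNDS

Both bounds concern Reverse, the program that repeatedly shifts by $-1$ and emits the symbol it finds. Its memories consist of $L-1$ bits followed by `<sep>`. The bounds allow any locally Lipschitz feed-forward modules, including SwiGLU, and are proved in Appendix D.

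**Theorem 5.1 (The margin is optimal).** *Let $\varepsilon>0$. Suppose a fixed PoFormer, with either pointer update, produces the first output of Reverse after a fixed number of passes at every length. Then its worst-case margin at length $L$ is $O(1/L)$, even in exact arithmetic.*

**Theorem 5.2 (Soft pointers need polynomial inverse temperature).** *Fix the weights of a PoFormer with head dimension $d_h$ that uses the soft update or has no pointer heads. Let $L\ge2$, $\beta\ge1$ and $0<\xi\le1/2$, and give each head any temperature at least $\tau/\beta$. If every $\xi$-run at length $L$ computes Reverse, using any number of passes, then*

$$\beta+\log(L/\xi)\ge c\,L^{1/(d_h+1)},$$

*where $c>0$ is independent of $L$, $\beta$ and $\xi$.*

Thus, under sufficiently small inverse-polynomial noise, $\beta=L^{\Theta(1)}$ is necessary and sufficient for the soft update. The single pointer head in Theorem 4.5 cannot be removed.

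## 6 CONCLUSION

RoPE does not confine PoFormer to a finite address range when precision may grow logarithmically. One set of weights executes a pointer program at every length and for all time, even though every attention distribution is diffuse. The argmax pointer update is what makes this possible, and one head with that update is enough.

## A Discussion and Limitations

**Relation to the finite-horizon theorem** The full P-RASP syntax also permits preprocessing and jump predicates with arbitrary dependence on addresses. Our all-length theorems concern the recurrent program on a given memory, with content predicates. On inputs of bounded length delimited by `<bos>` and `<sep>`, nothing is lost. The first iteration can read the whole input into the finite state, which can also track every address. Arbitrary preprocessing and jumps then become updates and state-dependent shifts, so Corollary 4.6 applies.

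**Limitations** The results concern expressivity, with real weights, and do not address training. Precision grows with $\log L$, so a fixed number format still gives a bounded range. The earlier theorem leaves the feed-forward family unspecified, while the accompanying experiments use SwiGLU. Our constructions rely on the homogeneity of ReLU, and we do not claim them for SwiGLU.

## B Formal Definition and Semantics of Moves

Let $\gamma=\gamma(L)\le1/6$ be the gap supplied by Lemma C.2 below.

**Instructions** An instruction is a triple $(B,u_1,u_2)$, with $B\subseteq\Sigma$ and complex numbers $|u_1|,|u_2|\le1$. At a pointer $p\in[L]$ and a *tilt* $\mu\ge0$, it assigns the scores

$$S_j=\begin{cases}\operatorname{Re}\big(\bar u_1\,\omega_1^{\,j-p}\big),&j\le L,\ M_j\in B,\\ \operatorname{Re}\big((\bar u_2-\mu)\,\omega_2^{\,j-p}\big),&j\le L,\ M_j\notin B,\\ 0,&j=L+1.\end{cases} \tag{4}$$

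It *sends $p$ to $p'\in[L]$* if, for every $\mu\in(0,\gamma/3]$, the score of $p'$ exceeds all others by at least $\mu$. The tilt changes each score by at most $\mu$, so a lead of $\gamma$ at $\mu=0$ is sufficient.

**Moves** Fix a finite state set $\mathcal Q$ and a finite set $\mathcal D$ of nonzero integers. A move specifies a pointer index $h$, a set $B$, numbers $u_1(s),u_2(s)$ for each $s\in\mathcal Q$, and a map $f:\mathcal Q\times\{0,1\}\to\mathcal Q$.

In state $s$, it applies $(B,u_1(s),u_2(s))$ to $p=p^h$. If this sends $p$ to $p'$, the new pointer is $p'$ and the new state is $f(s,\mathbf 1[p'\ne p])$. The execution is *legal* if such a $p'$ exists and either $f(s,0)=f(s,1)$ or $p'-p\in\mathcal D\cup\{0\}$. Propositions 4.2 and 4.3 refer to legal executions.

## C Constructive Expressivity Proofs

### C.1 Frequencies

**Lemma C.1.** *Condition (3) holds for almost every frequency and for every nonzero real algebraic frequency. In particular, it holds for $\theta_m=\mathrm{base}^{-2(m-1)/d_h}$ with a positive integer base.*

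*Proof.* The set of $\theta\in[0,2\pi]$ with $|e^{in\theta}-1|<n^{-2}$ has measure $O(n^{-2})$. The first claim follows from Borel–Cantelli, after discarding rational multiples of $\pi$.

For the second, we use a special case of Baker (1975, Theorem 3.1). If $b_0,b_1$ are algebraic numbers of degree at most $D$ and height at most $X\ge2$, then $\Lambda=b_0+b_1i\pi$ is zero or satisfies $|\Lambda|>X^{-C(D)}$. Take $b_0=in\theta$ and $b_1=-2k$, where $k$ is the integer nearest to $n\theta/2\pi$. The degrees are bounded and the heights are polynomial in $n$. Also $\Lambda\ne0$, since $\theta\neq0$ and $\pi$ is transcendental. Finally, $|e^{in\theta}-1|\ge(2/\pi)|\Lambda|$. □

**Lemma C.2 (Gaps).** *Under (3), there are an integer $\kappa\ge2$ and constants $c_0\in(0,1/6]$ and $\nu\in[1/4,1/3]$ with the following property. For $\gamma=c_0(L+1)^{-\kappa}$ and all integers $0<|n|\le L$,*

$$1-\cos(n\theta_m)\ge4\gamma\quad(m=1,2),\qquad |\cos(n\theta_1-\psi)-\nu|\ge\gamma\quad(\psi=\pi,\pm\pi/3).$$

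*Proof.* The first bound follows from $1-\cos(n\theta_m)=|\omega_m^n-1|^2/2$. For the second, delete from $[1/4,1/3]$ the intervals of radius $c'n^{-2}$ around the numbers $\cos(n\theta_1-\psi)$, over all $n\ne0$ and the three values of $\psi$. Their total length is at most $2\pi^2c'$, so a point $\nu$ remains if $c'$ is small. Now take $\kappa$ large and $c_0$ small. □

### C.2 Address Resolution

**Lemma C.3 (Four instructions).**

(a) *Shift. If $p+\Delta\in[L]$, then $(B,\omega_1^\Delta,\omega_2^\Delta)$ sends $p$ to $p+\Delta$, for every $B$. We call the case $\Delta=0$ a hold.*

(b) *Probe. Suppose $M_p\notin B$, $\Delta\ne0$ and $p+\Delta\in[L]$. Then $(B,\omega_1^\Delta,1)$ sends $p$ to $p+\Delta$ if $M_{p+\Delta}\in B$, and to $p$ otherwise.*

(c) *Attract. Suppose $j^\star$ is the only cell with a symbol in $B$, and $p\ne j^\star$. The instructions $(B,e^{i\psi},\nu)$ for $\psi=\pi,\pi/3,-\pi/3$, in this order, take the pointer to $j^\star$.*

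(d) *Check. Suppose $p<L$ and no cell other than $p$ has a symbol in $B$. Then $(B,1,\omega_2/2)$ sends $p$ to $p$ if $M_p\in B$, and to $p+1$ otherwise.*

*Proof.* (a) At $\mu=0$, cell $j$ scores $\cos((j-p-\Delta)\theta_m)$ for $m=1$ or $2$. So $p+\Delta$ leads by at least $4\gamma$.

(b) Cell $p$ scores $1-\mu$. Cell $p+\Delta$ scores $1$ if its symbol is in $B$. Every remaining score is at most $1-4\gamma$. In either case the stated cell leads by at least $\mu$.

(c) Set $\mu=0$. While the pointer is at $p$, cell $p$ scores $\nu$, and every position outside $\{p,j^\star\}$ scores at most $\nu(1-4\gamma)\le\nu-\gamma$. Cell $j^\star$ scores $\cos((j^\star-p)\theta_1-\psi)$, which differs from $\nu$ by at least $\gamma$. The instruction therefore sends $p$ to $j^\star$ if this cosine exceeds $\nu$, and holds otherwise.

The three angles $\psi$ are equally spaced, so one of the cosines is at least $1/2>\nu$. Hence the pointer reaches $j^\star$. Any instruction still remaining has $\psi=\pm\pi/3$. It gives $j^\star$ the score $1/2$ and all other positions at most $1/3$, so the pointer stays.

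(d) Set $\mu=0$. If $M_p\in B$, cell $p$ leads by at least $1/2$. Otherwise every cell scores $\frac12\cos((j-p-1)\theta_2)$, and $p+1$ leads by at least $2\gamma$. □

Give the symbols distinct binary codes of length $\lceil\log_2|\Sigma|\rceil$.

*Proof of Proposition 4.2.* If $\Delta=0$, hold throughout. Otherwise, for each bit position and each bit value, let $B$ be the set of symbols having that value at that position. If $M_p\in B$, hold twice. If $M_p\notin B$, probe, record whether the pointer moved, and then shift by $-\Delta$ if it did and hold if it did not. The records identify the bits in which $M_{p+\Delta}$ differs from $M_p$. Finish by shifting by $\Delta$. The moves are legal when $\Delta\in\mathcal D$. □

*Proof of Proposition 4.3.* If $M_p\in A$, the pointer is already at the target, and we hold throughout. Otherwise apply Lemma C.3(c) with $B=A$, using state transitions that ignore whether the pointer moved.

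If `<sep>` belongs to $A$, uniqueness shows that it is the target symbol. If not, the target lies before position $L$. For each bit position, apply a check with $B$ equal to the set of symbols of $A$ whose bit there is $1$. Record whether the pointer moved, and shift back if it did. This determines the symbol. The moves are legal when $1\in\mathcal D$. □

Consequently, **one iteration of a program is a fixed finite sequence of moves, all legal if the iteration is valid.** Let $\mathcal Q$ record the program state, the symbols under the pointers, and the finitely many bits used above. Let $\mathcal D$ contain $1$ and the program's nonzero offsets. An update is a hold with a suitable $f$. The sets $B$ used for a shift do not depend on $\Delta$, so $\Delta$ may depend on the state. For a jump, concatenate the sequences for all possible sets $A(s)$, and hold during those that do not apply.

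### C.3 Finite-State Controller Updates

Set

$$a=\frac{\delta}{L+1},\qquad \xi_0=a^{4\kappa+2},$$

where $\delta\in(0,1)$ is a constant weight that is chosen last. We analyze an arbitrary $\xi_0$-run.

Constants in $O$, $\Omega$ and $\Theta$ bounds involving $a$ depend only on the program, $\tau$, $\varepsilon$ and the frequencies. They never depend on $\delta$, $L$ or $t$. Since $a\le\delta$, any finite list of requirements of the form $O(a)<1$ holds at all lengths once $\delta$ is small. As $\gamma\ge c_0a^\kappa$ and $\kappa\ge2$,

$$a^{2\kappa-1}=O(a\gamma). \tag{5}$$

**Coordinates** The residual stream has one coordinate $x_\sigma$ for each symbol, two flags $x_{\rm on}$ and $x_{\rm bot}$, and a work vector $y$. The work vector consists of state coordinates $(y_s)_{s\in\mathcal Q}$, four coordinates $z,r,w_1,w_2$, and scratch space. Symbol $\sigma$ is embedded as the unit vector of $x_\sigma$, and `<bot>` as that of $x_{\rm bot}$. Formulas for queries, keys and values are evaluated on the normalized vector.

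Every value below is a multiple of $x_{\rm on}$, and every feed-forward map vanishes on the symbol embeddings. Memory tokens therefore keep their embeddings in all layers, whatever their pointers do. The controller's flags and symbol coordinates are always integers, so noise does not affect them.

Inside a pass, the controller has $x_{\rm on}=1$, $x_{\rm bot}=0$ and $\|y\|=O(a)$. Normalization multiplies it by

$$\lambda=\Big(1+\frac{\|y\|^2}{1+\varepsilon}\Big)^{-1/2},\qquad 1-\lambda=\Theta(\|y\|^2). \tag{6}$$

Unless stated otherwise, a pointer head uses only the first plane, with key $\sum_\sigma x_\sigma$ and query $x_{\rm on}$. This holds the pointer with a lead of at least $4\lambda\gamma$. All other unspecified weights are zero.

**Lemma C.4 (Circuits at scale $a$).** *Let $G$ be a fixed map of the non-scratch work coordinates, built from linear combinations, ReLU, absolute values and minima, with no additive constants. Given enough scratch space, a fixed block of layers sends any $y=O(a)$ to $G(y)+O(a^3)$.*

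*Proof.* First let $G$ be any bias-free ReLU network on the work vector with one hidden layer. Then $G-\mathrm{id}$ is another such network. Using it as the feed-forward map gives, by homogeneity,

$$y\leftarrow\lambda G(y)+(1-\lambda)y. \tag{7}$$

This is $G(y)+O(a^3)$ by (6). A general $G$ is a fixed composition of such networks, with intermediate values in the scratch coordinates. Each is Lipschitz, so the errors, including noise, total $O(a^3)$. □

**Lemma C.5 (One move).** *For every move there is a fixed block of layers with the following property. If $y=ae_s+O(a^2)$ and the execution is legal, the block updates the pointer exactly and leaves $y=ae_{s^+}+O(a^3)$, where $s^+$ is the new state. Every pointer selection in the block has a lead of $\Omega(a^{2\kappa+1})$.*

*Proof.* **Step 1: clean the state and create the tilt.** Use Lemma C.4 to add $\sum_{s'}y_{s'}$ to $z$, so that $z=a+O(a^2)$. Then apply (7) $\kappa$ times, with

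$$G(y)=\sum_{s'\in\mathcal Q}\operatorname{ReLU}\Big(y_{s'}-\sum_{s''\ne s'}y_{s''}\Big)e_{s'}.$$

Each time, $G(y)$ is exactly a multiple of $e_s$, with coefficient $a+O(a^2)$. Thus $y_s$ remains $a+O(a^2)$. Every other work coordinate is multiplied by the same number $1-\lambda=\Theta(a^2)$. Let $\mu=\Theta(a^{2\kappa})$ be the product of these $\kappa$ factors. Since $\xi_0=O(\mu a^2)$, we obtain

$$y_s=a+O(a^2),\qquad z=\mu\,(a+O(a^2)), \tag{8}$$

and all other work coordinates are $O(\mu a^2)$. By (5), $0<\mu\le\gamma/3$.

**Step 2: measure the phase.** Let $p$ be the pointer concerned, and put $\zeta=\omega_1^{L+1-p}$. For $u\in\{0,1,i\}$, give its slave head the first-plane key $x_{\rm on}$, the query $\tau ux_{\rm on}$, and the value $\delta x_{\rm on}$. Memory tokens have logit $0$, and the controller has logit $\ell=\lambda^2\operatorname{Re}(\bar u\zeta)$. The readout is $a\lambda\varphi(\ell)$, where

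$$\varphi(\ell)=\frac{(L+1)e^\ell}{L+e^\ell}.$$

We have $\varphi(0)=1$. On $[-1,1]$, both $\varphi$ and $\varphi'$ are bounded uniformly in $L$, and

$$\varphi'(\ell)=\frac{L(L+1)e^\ell}{(L+e^\ell)^2}\ge\frac1{2e}.$$

Score noise changes the readout by a factor $1+O(\xi_0)$. The readout is therefore $a\,\varphi(\operatorname{Re}(\bar u\zeta))+O(a^3)$. In three layers, add the readouts for $u=0,1,i$ to $r,w_1,w_2$, respectively. In particular, $r=a+O(a^3)$. The estimates of Step 1 for $z$ and the state coordinates remain valid.

**Step 3: issue the instruction.** Give the pointer head the key $\big(\sum_{\sigma\in B}x_\sigma,\ \sum_{\sigma\notin B}x_\sigma\big)$ in the first two planes, and the query

$$\Big(\sum_{s'}y_{s'}u_1(s'),\ \sum_{s'}y_{s'}u_2(s')-z\Big).$$

By Step 1, the query on the normalized vector is

$$\lambda y_s\big[(u_1(s),\,u_2(s)-\mu)+O(a\mu)\big].$$

After division by $\lambda y_s$, the scores thus agree with (4) up to $O(a\mu)$. The prescribed cell $p'$ leads by at least $\lambda y_s(\mu-O(a\mu))-2\xi_0=\Omega(a^{2\kappa+1})$, and the hard update selects it.

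**Step 4: measure again.** Put $\zeta'=\omega_1^{L+1-p'}$. Repeat the measurements for $u=1,i$, and subtract them from $w_1,w_2$. Then

$$w_1=a[\varphi(\operatorname{Re}\zeta)-\varphi(\operatorname{Re}\zeta')]+O(a^3),\qquad w_2=a[\varphi(\operatorname{Im}\zeta)-\varphi(\operatorname{Im}\zeta')]+O(a^3).$$

If $p'=p$, both are $O(a^3)$. If $p'-p=\Delta\in\mathcal D$, the lower bound on $\varphi'$ gives

$$|w_1|+|w_2|\ge\frac{a}{2e}|\omega_1^\Delta-1|-O(a^3).$$

**Step 5: rebuild the state.** Choose $C_0$ such that $C_0|\omega_1^\Delta-1|\ge6e$ for all $\Delta\in\mathcal D$. Define

$$W=\operatorname{ReLU}\big(C_0(|w_1|+|w_2|)-r\big),\qquad Y_{s'}=\min\{r,\operatorname{ReLU}(4y_{s'}-2r)\}.$$

Then $Y_s=r$, and $Y_{s'}=0$ for $s'\ne s$. Also $W=0$ if the pointer stayed, and $W\ge r$ if it moved by an element of $\mathcal D$. Apply Lemma C.4 to

$$\sum_{s'}\Big[\min\{Y_{s'},W\}\,e_{f(s',1)}+\big(Y_{s'}-\min\{Y_{s'},W\}\big)\,e_{f(s',0)}\Big].$$

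In both cases this equals $re_{s^+}$. When $f(s,0)=f(s,1)$, it equals $re_{s^+}$ for every $W\ge0$. This covers all legal executions. Since $r=a+O(a^3)$, the block leaves $y=ae_{s^+}+O(a^3)$. □

### C.4 Proof of the Simulation Theorem

*Proof of Theorem 4.4.* We show by induction that after each pass the pointers are correct, both flags are zero, and

$$\|y-ae_s\|\le a^2 \tag{9}$$

for the correct state $s\in\mathcal Q$. A pass has four parts.

**Entry.** In the first layer, each pointer head has the default key and the first-plane query $\sum_sy_s+\omega_1^{-1}x_{\rm bot}$. In the first pass the query is $\omega_1^{-1}$, which moves the pointer from $L+1$ to $L$ with a lead of at least $4\gamma$. In later passes, normalization multiplies the controller by a factor of at least $1$. By (9), the query is then a real number at least $a/2$, which holds the pointer with a lead of at least $2a\gamma$. Both leads dominate the noise.

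The feed-forward map adds $1-\sum_\sigma x_\sigma$ to $x_{\rm on}$ and $-x_{\rm bot}$ to $x_{\rm bot}$. Since (1) fixes unit vectors, this map vanishes on memory tokens. It leaves the controller with $x_{\rm on}=1$ and $x_{\rm bot}=0$.

**Initialization.** In the second layer, the measurement with $u=0$ adds $a+O(a^3)$ to $r$. One application of (7) then adds $\operatorname{ReLU}(r-2\sum_sy_s)$ to the coordinate of the initial state and resets $r$, up to $O(a^3)$. This ReLU equals $r$ in the first pass and is exactly zero in later passes. In both cases $y=ae_s+O(a^2)$ for the correct $s$.

**Iteration.** Apply Lemma C.5 to each move of one iteration, and then to one final hold. The pointers are now correct, and $y=ae_s+O(a^3)$ for the new state $s$.

**Exit.** A last feed-forward map subtracts $1-\sum_\sigma x_\sigma$ from $x_{\rm on}$.

All implied constants arise from one fixed list of layers, started from the embedding or from the explicit bound (9). They are therefore the same in every pass. For small $\delta$, the final error $O(a^3)$ is at most $a^2$. This closes the induction and proves conclusion 1.

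Since $c_t=ae_s+O(a^3)$, we have

$$\operatorname{Norm}(c_t)=\rho_L\,(e_s+O(a^2)),\qquad \rho_L=a\sqrt{\frac{1+\varepsilon}{\varepsilon+a^2}}.$$

Let $E$ map $e_s$ to the one-hot encoding of its program state. Let $W_U$ map $e_s$ to $2/\eta$ times the one-hot encoding of its output. Conclusions 2 and 3 follow when $\delta$ is small enough in terms of $\eta$. With $\delta$ fixed, $\rho_L$ has the stated size. Finally, $\xi_0\ge(L+1)^{-C}$ for $C=(4\kappa+2)(1+\log_2(1/\delta))$. □

*Proof of Corollary 4.6.* The pointer heads have zero values, so their temperature affects only the pointers. Queries and keys are bounded. Moving a pointer by at most $\chi$ therefore changes each score by at most $C_1\chi$, for a constant $C_1$. Put $\chi=\min\{\eta,\xi_0/(C_1+1)\}$ and consider a soft $(\chi/2)$-run.

Suppose that so far all pointers are within $\chi$ of those prescribed by the construction. Replacing them by the prescribed integers exhibits the computation as a hard $\xi_0$-run. The next selection therefore has a lead of at least $\xi_0$ after noise. Its expected position is within $L^2e^{-\beta\xi_0/\tau}$ of the winner. This is at most $\chi/2$ when

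$$\beta\ge\tau\,\xi_0^{-1}\log(2L^2/\chi).$$

Pointer noise adds at most $\chi/2$, so the induction continues. Both $2/\chi$ and the required $\beta$ are bounded by a fixed power of $L+1$. □

### C.5 Simulation with One Pointer Head

*Proof of Theorem 4.5.* Add complex registers $g_1,\dots,g_H$ to the controller, outside $y$. Say that $g_h$ *stores* $p$ if

$$|g_h/b-\omega_1^{L+1-p}|\le\gamma\quad\text{for some real }b\in[a^{2\kappa+3},2a]. \tag{10}$$

The registers will always have modulus at most $3a$. In (6), $\|y\|^2$ is replaced by $\|y\|^2+\sum_h|g_h|^2$. We still have $1-\lambda=O(a^2)$, and $1-\lambda=\Theta(a^2)$ whenever a state is present. Lemmas C.4 and C.5 therefore remain valid. Their blocks change the registers only through noise. The state records the symbols at all $H$ addresses and the symbol under the single head.

**Initialization.** Let the second layer also add $\omega_1\operatorname{ReLU}(r-2\sum_sy_s)$ to each register. In the first pass, every register then stores $L$. In later passes this adds zero.

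**Loading a register.** Bring the head to $L$ by Proposition 4.3 with $A=\{\texttt{<sep>}\}$. Then use one layer with the default key and the query $\omega_1\bar g_h$, which is real-linear in $g_h$. If $g_h$ stores $p$, the score of cell $j$, divided by $\lambda b$, is within $\gamma$ of $\cos((j-p)\theta_1)$. Cell $p$ therefore leads by at least

$$2\lambda b\gamma\ge c_0a^{3\kappa+3}\ge c_0a^{4\kappa+1}>2\xi_0.$$

The head moves to $p$, and a hold updates the record of the symbol under it.

**Saving to a register.** First use $2\kappa$ feed-forward sublayers that each subtract $\lambda g_h$ from $g_h$. This leaves $|g_h|=O(a^{4\kappa+1})$. Next perform Step 1 of Lemma C.5, obtaining a positive $z=\Theta(a^{2\kappa+1})$.

Now use both heads in one layer. For $u\in\{1,-i\}$, give both the query $x_{\rm on}$. Give them the first-plane keys $\sum_\sigma x_\sigma\pm uz$ and the values $\pm\delta x_{\rm on}$, with one sign for each head. The controller's own score is $O(z)$, so the pointer holds. The memory contributes the same amount

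$$Z=\sum_{j\le L}\exp\big(\lambda\cos((j-p)\theta_1)/\tau\big)=\Theta(L)$$

to the two softmax denominators. Put $\zeta=\omega_1^{L+1-p}$, $\ell=\lambda^2z\operatorname{Re}(u\zeta)/\tau$ and $F(\ell)=e^\ell/(Z+e^\ell)$. We have $F'(0)=\Theta(1/L)$, and $F''=O(1/L)$ on $[-1,1]$. The two readouts thus sum to

$$\delta\lambda\,[F(\ell)-F(-\ell)]=b\operatorname{Re}(u\zeta)+O(az^2),\qquad b=\frac{2\delta\lambda^3zF'(0)}{\tau}=\Theta(a^{2\kappa+2}).$$

Add the result for $u=1$ to $\operatorname{Re}g_h$. In the next layer, add the result for $u=-i$ to $\operatorname{Im}g_h$. Between these layers, $\lambda$ and $Z$ change by relative amounts $O(b)$, and $z$ changes by a relative amount $O(\xi_0/z)$. The two values of $b$ therefore agree up to a factor $1+O(a^{2\kappa+1})$. Including the old contents and the noise,

$$g_h=b\,\zeta+O(a^{4\kappa+1}).$$

By (5), the relative error is $O(a^{2\kappa-1})=O(a\gamma)$, so $g_h$ stores $p$. The work vector is still $ae_s+O(a^2)$.

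**The pass.** Surround each operation on $p^h$ with a load and a save of $g_h$. At the end of the iteration, load and save each register in turn, and then perform the final hold. The head thus visits $p_t^1,\dots,p_t^H$ at fixed layers.

Every register is rewritten in every pass, so it collects only $O(\xi_0)$ noise between a save and the next load. Its relative error stays $O(a\gamma)$, with a constant independent of $t$. Hence (10) holds at every load. At the exit all registers are $O(a^{2\kappa+2})$, so again $c_t=ae_s+O(a^3)$. The induction and decoding in the proof of Theorem 4.4 now apply unchanged. □

*Proof of Corollary 4.7.* Every language in deterministic logarithmic space is decided by a deterministic two-way multihead finite automaton with endmarkers (Hartmanis, 1972). On an input enclosed by `<bos>` and `<sep>`, this automaton is a program as in Definition 4.1. Its first iteration jumps all pointers to `<bos>`, and its halting states emit the answer. Apply Theorem 4.5. □

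## D Lower-Bound Proofs

By (1), normalized vectors have norm at most $\sqrt{1+\varepsilon}$. All queries, keys and values are therefore bounded independently of $L$. In this appendix, constants may depend on the weights.

### D.1 Output Margin

The argument extends the influence bound of Hahn (2020) to discontinuous pointer updates.

*Proof of Theorem 5.1.* Compare the memories $0^{L-2}\,0\,\texttt{<sep>}$ and $0^{L-2}\,1\,\texttt{<sep>}$. At every layer, the first $L-2$ tokens of both memories share one common vector. This follows by induction on the layer, because an average of identical values does not depend on the weights or the pointers.

Scores are bounded, so the controller gives total weight $O(1/L)$ to the last three positions, wherever its pointers are. Each readout is thus within $O(1/L)$ of a vector that depends only on the head and the layer. For $\varepsilon>0$, normalization is Lipschitz, and so is its composition with each feed-forward map. After a fixed number of sublayers, the two controllers, and hence their output logits, differ by $O(1/L)$. The correct outputs are different, so the two margins sum to $O(1/L)$. □

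### D.2 Soft Pointers

We use a Taylor expansion of attention, in the spirit of the polynomial method of Alman and Song (2023).

*Proof of Theorem 5.2.* Fix a head and a layer. Write the controller's logit for cell $j$ as $\langle q,k_j\rangle$, with rotations and temperature included. Scale these vectors so that $\|k_j\|_\infty\le1$ and $\|q\|_1\le R=O(\beta)$. Put $V_j=(1,v_j,j/L)$. The memory affects this head only through

$$\Phi_M(q)=\frac1L\sum_{j\le L}e^{\langle q,k_j\rangle}V_j=\sum_{I\in\mathbb N_0^{d_h}}\frac{q^I}{I!}\,m_I(M),\qquad m_I(M)=\frac1L\sum_{j\le L}k_j^{\,I}V_j.$$

The moments $m_I(M)$ are uniformly bounded.

For an integer $n\ge1$, classify memories by rounding all moments with $|I|<n$, over all heads and layers, to multiples of $2^{-n}$. There are $2^{O(n^{d_h+1})}$ classes. If $M$ and $M'$ share a class, then $\|m_I(M)-m_I(M')\|=O(2^{|I|-n})$ for *every* $I$. Summing the series gives

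$$\|\Phi_M(q)-\Phi_{M'}(q)\|=O(2^{-n}e^{2R}).$$

To obtain the readout, and the new pointer divided by $L$, add the controller's own term to $\Phi_M(q)$ and divide by the first coordinate. That coordinate is at least $e^{-R}$. The quotients are bounded, because they are averages. Starting from the same controller vector and pointers, the results of an attention sublayer on $M$ and $M'$ therefore differ by $O(L2^{-n}e^{3R})$. Some $n=O(\beta+\log(L/\xi))$ makes this at most $\xi$.

We can now construct $\xi$-runs on $M$ and $M'$ that coincide forever. They start from the same controller vector and pointers. After each attention sublayer, replace each pair of corresponding coordinates or pointers by one of its two members, choosing an integer member if there is one. This is permitted, since two integers within $\xi<1$ of each other are equal. Feed-forward sublayers preserve the equality.

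These runs produce the same outputs, whereas distinct memories have distinct reversals. All $2^{L-1}$ memories must therefore lie in different classes. Hence $n^{d_h+1}=\Omega(L)$, which is the stated bound. □
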